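\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Riemannian reformulation of the nearest $\Omega$-stable matrix problem:
short proofs and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noferini and Poloni recast the search for a nearest matrix with spectrum in a closed set
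$\Omega$ as a minimization over the unitary or orthogonal group. Their main theorem asserts
that both the global and the local minimizers of the two problems correspond. We derive all
its global assertions, real and complex, from one inequality. Its local assertions are false,
even for Hurwitz stability, so the theorem cannot be proved exactly as printed. We give
counterexamples of sizes $2$ and $3$ and prove a corrected version. We also give much shorter
proofs of the $2\times2$ projection formulas that make the real reformulation explicit.
\end{abstract}

\section{Introduction}

Fix a field $\F\in\{\R,\C\}$ and a closed set $\Omega\subseteq\C$. Write $S=S(\Omega,n,\F)$
for the closed set of matrices in $\F^{n\times n}$ with spectrum in $\Omega$, and assume
$S\neq\emptyset$. For $A\in\F^{n\times n}$, the \emph{nearest $\Omega$-stable matrix problem} is
\begin{equation}\label{P}
  \min_{X\in S} g(X),\qquad g(X):=\norm{A-X}_F^2 .
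\end{equation}
The standard instances are Hurwitz stability, $\Omega_H=\{\Re z\le0\}$, and Schur stability,
$\Omega_S=\{\abs z\le1\}$.

Noferini and Poloni \cite{NP} replace \eqref{P} by a problem on the group $\cG$ of unitary
(if $\F=\C$) or orthogonal (if $\F=\R$) matrices,
\begin{equation}\label{Q}
  \min_{U\in\cG} f(U),\qquad f(U):=\norm{U^*AU-\cT(U^*AU)}_F^2,
\end{equation}
where $\cT$ is an explicit truncation, recalled in Section~\ref{sec:prelim}. Their main
theorem (Theorem~3.2 of \cite{NP} over $\C$, Theorem~4.4 over $\R$) makes three assertions.
\begin{itemize}
\item[(E1)] The minima in \eqref{P} and \eqref{Q} are equal.
\item[(E2)] Each global (local) minimizer $U$ of $f$ yields a global (local) minimizer
  $U\cT(U^*AU)U^*$ of $g$.
\item[(E3)] In each Schur decomposition $UTU^*$ of a global (local) minimizer of $g$, the
  factor $U$ is a global (local) minimizer of $f$, and $T=\cT(U^*AU)$.
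\end{itemize}
Here and below, $g$ is always minimized over $S$. The proof in \cite{NP} writes \eqref{P} as
two nested minima, and contains no separate argument for local minimizers. The longest proofs
in that paper come afterwards, in the computation of the real $2\times2$ projections that
enter $\cT$.

The following works are the closest to this note.
\begin{itemize}
\item Noferini and Poloni return to the subject in the survey \cite{NP26}. According to its
  introduction, its Theorem~4.13 gives global and local optimality criteria for
  reformulations over unitary matrices, and several examples illustrate the limits of the
  theory.
\item Kuo, Cheng, Syu and Shieh \cite{Kuo} give an explicit formula for the real $2\times2$
  Hurwitz problem.
\item Benko and Mehlitz \cite[Theorem~4.5]{BM}, and Levin, Kileel and Boumal \cite{LKB},
  study in general when local minimizers survive the introduction of auxiliary variables.
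  The compactness and openness arguments of Section~\ref{sec:repair} follow their pattern.
\item Minenkova, Nitch-Griffin and Olshevsky \cite[Theorem~1.2]{MNO} prove that the complex
  Schur form of a nonderogatory matrix is stable under perturbation. Lemma~\ref{lem:perturb}
  uses the same construction, adapted to real blocks.
\end{itemize}
We could consult only the opening section of \cite{NP26} and the abstract of \cite{Kuo}.
They may overlap with Sections~\ref{sec:local} and~\ref{sec:hurwitz}, respectively, and we
claim no priority over them.

Our results are as follows.
\begin{enumerate}
\item We prove (E1) and the global forms of (E2) and (E3) for every $\Omega$ and both fields
  at once. The idea is that of \cite{NP}; the gain here is only one of economy.
\item We do \emph{not} prove the local forms as printed, because both are false, over either
  field. We prove them under additional hypotheses. For instance, over $\C$, (E2) holds
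  whenever the local minimizer is strict up to diagonal factors, and (E3) holds whenever
  $\Omega$ is convex.
\item We prove the two $2\times2$ results \cite[Lemmas~5.5 and~5.9]{NP} at full strength.
  This is where the simplification is substantial: we need no derivatives, no lemmas on
  rotation-invariant sets, and no special treatment of equal singular values.
\end{enumerate}
No result of \cite{NP} is used. Section~\ref{sec:prelim} sets up the basic inequality,
Sections~\ref{sec:global} and~\ref{sec:local} treat global and local minimizers, and
Section~\ref{sec:two} treats the $2\times2$ blocks.

\section{Distance from triangular matrices}\label{sec:prelim}

We partition $n\times n$ matrices into blocks. In the \emph{triangular cases}, namely $\F=\C$,
or $\F=\R$ with $\Omega\subseteq\R$, all blocks are $1\times1$. In the remaining \emph{block
case}, the diagonal blocks are $2\times2$, except for a final $1\times1$ block when $n$ is odd.
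Let $\Delta$ be the set of block upper triangular matrices in $S$, and put $S_U:=U\Delta U^*$.
By a \emph{Schur decomposition} of $X\in S$ we mean a factorization $X=UTU^*$ with $U\in\cG$
and $T\in\Delta$.

Schur's theorem says that a complex matrix is unitarily similar to an upper triangular one.
Its real version says that a real matrix is orthogonally similar to a block upper triangular
one, with a $2\times2$ diagonal block for each nonreal conjugate pair of eigenvalues and a
$1\times1$ block for each real eigenvalue, in any prescribed order
\cite[Theorems~2.3.1 and~2.3.4]{HJ}. Listing the nonreal pairs first, we obtain in all cases
\begin{equation}\label{union}
  S=\bigcup_{U\in\cG}S_U .
\end{equation}

The matrix $\cT(M)$ is obtained from $M$ by deleting the blocks below the diagonal and
replacing each diagonal block with a nearest matrix over $\F$ having spectrum in $\Omega$.
There may be ties, so we let $P(U)$ be the set of all possible values of $U\cT(U^*AU)U^*$.
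We read the equality in (E3) as $UTU^*\in P(U)$. This reading is forced already by the case
$n=1$, $\Omega=\{0,2\}$, $A=1$.

Membership in $\Delta$ constrains each block separately, and the squared Frobenius norm is a
sum over blocks. Thus the possible values of $\cT(M)$ are exactly the points of $\Delta$
nearest to $M$. In particular, $f(U)$ is the squared distance from $U^*AU$ to $\Delta$, so $f$
is continuous. By unitary invariance of the norm,
\begin{equation}\label{key}
  f(U)\le g(X)\quad\text{for all }X\in S_U,\qquad
  \text{with equality if and only if }X\in P(U).
\end{equation}

\section{The equivalence: global minimizers}\label{sec:global}

\begin{theorem}\label{thm:global}
For every $\Omega$ and both fields:
\begin{enumerate}
\item $\min_{\cG}f=\min_S g$.
\item If $U$ is a global minimizer of $f$, every $B\in P(U)$ is a global minimizer of $g$.
\item If $B\in S_U$ is a global minimizer of $g$, then $U$ is a global minimizer of $f$ and
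  $B\in P(U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The minimum $m$ of $g$ exists because $S$ is closed. By \eqref{key}, every value of $f$ is a
value of $g$, and
\[
  m\le f(U)\le g(B)\qquad\text{whenever }B\in S_U .
\]
If $g(B)=m$, both inequalities are equalities. This proves item~3 and, by \eqref{union},
item~1. If $f(U)=m$ and $B\in P(U)$, then $g(B)=m$, which is item~2.
\end{proof}

\begin{remark}
For $\Omega=\F=\C$, item~1 says that $f$ has a zero, which is Schur's theorem. Hence every
proof must use or reprove that theorem, and the proof above uses essentially nothing else.
\end{remark}

\section{The equivalence: local minimizers}\label{sec:local}

The argument above does not localize, for two reasons. A stable matrix close to $B\in S_U$
need not lie in $S_V$ for any $V$ close to $U$. Moreover, a local minimizer of $g$ on $S_U$
need not be a global one.

\subsection{Counterexamples}

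\begin{example}[(E2) fails for $\F=\C$, $\Omega=\Omega_H$]\label{ex:complex}
Let
\[
  A=\begin{bmatrix}1&2&0\\1&1&0\\1&0&1\end{bmatrix},\qquad
  X_t=\begin{bmatrix}0&2&0\\0&0&0\\t&0&0\end{bmatrix}\quad(t\in\R).
\]
Then $P(I)=\{X_0\}$ and $f(I)=5$. Each $X_t$ is nilpotent and $g(X_t)=4+(1-t)^2$, so $X_0$
is not a local minimizer of $g$. We show that $I$ is nevertheless a local minimizer of $f$.

Let $U$, with columns $u,v,w$, be close to $I$. Changing the phase of a column does not
change $f$, so assume $u_1>0$. Put $N=A-I$ and $M=U^*NU$. Since $\tr M=0$,
\begin{align*}
  f(U)&=\sum_i(1+\Re M_{ii})^2+\sum_{i>j}\abs{M_{ij}}^2
       =3+\sum_i(\Re M_{ii})^2+\sum_{i>j}\abs{M_{ij}}^2\\
      &\ge 3+\norm{Nu}^2-(\Im M_{11})^2+\abs{M_{32}}^2 .
\end{align*}
Write $u_2=\alpha+i\beta$, $u_3=\gamma+i\delta$ and $s^2=\abs{u_2}^2+\abs{u_3}^2$. From
$Nu=(2u_2,u_1,u_1)^\top$ we get
\[
  \norm{Nu}^2=2+2\abs{u_2}^2-2\abs{u_3}^2,\qquad \Im M_{11}=u_1(\beta-\delta).
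\]
As $U\to I$, the relations $u^*v=w^*u=0$ give $v_1=-\bar u_2+o(s)$ and $\bar w_1=-u_3+o(s)$.
Hence
\[
  M_{32}=2\bar w_1v_2+(\bar w_2+\bar w_3)v_1=-(2u_3+\bar u_2)+o(s).
\]
Substituting, and using $u_1\le1$, we find
\[
  f(U)-5\ \ge\ \alpha^2+2(\alpha+\gamma)^2+\beta^2+(\beta-\delta)^2+o(s^2).
\]
The quadratic form is positive definite, so $f(U)\ge5$ near $I$.

Replacing $\Omega_H$ by a closed subset containing $0$ can only increase $f$, and it changes
neither $f(I)$ nor $P(I)$. After a rotation and a translation of the complex plane, the
example therefore applies to every closed convex $\Omega\ne\C$, including $\Omega_S$.
\end{example}

\begin{example}[(E2) fails for $\F=\R$, $\Omega=\Omega_H$]\label{ex:real}
Let
\[
  X_t=\begin{bmatrix}-2&0&0\\0&0&2\\0&-t&0\end{bmatrix},\qquad A=X_1 .
\]
Then $P(I)=\{X_0\}$ and $f(I)=1$. For $t\ge0$ the matrix $X_t$ is stable and $g(X_t)=(1-t)^2$,
so $X_0$ is not a local minimizer of $g$. If $q$ is the last column of $U$, the block of
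$U^\top AU$ below the diagonal already gives
\[
  f(U)\ge\norm{A^\top q}^2-(q^\top Aq)^2=1+3q_1^2+3q_2^2-(q_2q_3-2q_1^2)^2 .
\]
The right-hand side is $1+3q_1^2+2q_2^2+o(q_1^2+q_2^2)$, so $I$ is a local minimizer of $f$.
\end{example}

\begin{example}[(E3) fails for $\Omega=\{0,2\}$, over either field]\label{ex:twopoints}
Let $B=\diag(0,2)$ and $A=B+2I$. Every $X\in S$ near $B$ has trace $2$, so
$g(X)=8+\norm{X-B}_F^2$ and $B$ is a local minimizer of $g$. The matrix $U^*AU$ is Hermitian
with diagonal entries in $[2,4]$, whence
\[
  f(U)=\norm{A-2I}_F^2-\abs{(U^*AU)_{12}}^2 .
\]
Thus, although $B\in S_I$, the identity is not a local minimizer of $f$, and
$B\notin P(I)=\{2I\}$.
\end{example}

\begin{example}[(E3) fails for $\F=\R$, $\Omega=\Omega_H$]\label{ex:block}
Take the matrices $A=\begin{bsmallmatrix}1&2\\1&1\end{bsmallmatrix}$ and
$B=\begin{bsmallmatrix}0&0\\1&0\end{bsmallmatrix}$ from \cite[Example~5.6]{NP}. If $B+H$ is
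stable, then $t:=\tr H\le0$ and $H_{12}(1+H_{21})\le H_{11}H_{22}\le t^2/4$. For small $H$
this gives $H_{12}\le t^2/2$ and
\[
  g(B+H)-g(B)=\norm H_F^2-2t-4H_{12}\ge-2t-2t^2\ge0 .
\]
So $B\in S_I$ is a local minimizer of $g$. But
$g(B)=6>3=g\bigl(\begin{bsmallmatrix}0&2\\0&0\end{bsmallmatrix}\bigr)$, so $B\notin P(I)$.
\end{example}

\subsection{A corrected statement}\label{sec:repair}

Recall that $T\in\F^{n\times n}$ is \emph{nonderogatory} if all its eigenvalues have geometric
multiplicity one; equivalently, if it has a cyclic vector in $\F^n$. Call $T\in\Delta$
\emph{regular} if it is nonderogatory and, in the block case only, no real number is a simple
eigenvalue of two different diagonal blocks.

\begin{lemma}\label{lem:perturb}
Let $T\in\Delta$ be regular, and let $X_k\in S$ converge to $T$. Then there are $V_k\to I$ in
$\cG$ such that $X_k\in S_{V_k}$ for all large $k$.
\end{lemma}

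\begin{proof}
Let $p_1,\dots,p_r$ be the characteristic polynomials of the diagonal blocks of $T$. For large
$k$, the characteristic polynomial of $X_k$ has a factorization $p_{1k}\cdots p_{rk}$ over $\F$
with $p_{jk}$ monic of the same degree as $p_j$ and $p_{jk}\to p_j$. In the triangular cases
this follows from the continuity of the roots, which lie in $\F$. In the block case, assign to
each block with nonreal eigenvalues a conjugate pair of roots tending to them. The roots
tending to a real eigenvalue $\lambda$ of $T$ are those of a real polynomial, which splits into
real quadratics and at most one linear factor. By regularity, this is exactly how the
multiplicity of $\lambda$ is shared among the blocks.

Let $v$ be a cyclic vector of $T$, put $q_{jk}=\prod_{l>j}p_{lk}$, and let $W_k$ be the matrix
whose $j$th block column consists of the vectors
\[
  X_k^{\,i}\,q_{jk}(X_k)\,v,\qquad 0\le i<\deg p_j .
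\]
Since $p_{jk}q_{jk}=q_{j-1,k}$ and $q_{0k}(X_k)=0$, the first $j$ block columns of $W_k$ span
an $X_k$-invariant subspace, for each $j$.

The limit $W=\lim W_k$ is invertible, because $v$ is cyclic and the polynomials applied to it
have the degrees $0,\dots,n-1$. It is block upper triangular, because $p_l(T)$ maps the
coordinate subspace of the first $l$ blocks into that of the first $l-1$. Hence the leading
block columns of $W_kW^{-1}$ span the same invariant subspaces, and $W_kW^{-1}\to I$. Apply the
Gram--Schmidt process to $W_kW^{-1}$ to obtain $V_k$.
\end{proof}

In the triangular cases, $f(UV)=f(U)$ for all diagonal $V\in\cG$. We therefore call a local
minimizer $U$ \emph{strict} if $f(UV)>f(U)$ for all nondiagonal $V\in\cG$ near $I$.

\begin{theorem}\label{thm:local}
Let $B=UTU^*$ be a Schur decomposition of $B\in S$.
\begin{enumerate}
\item Let $B$ be a local minimizer of $g$. If $P(U)=\{B\}$, then $U$ is a local minimizer of
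  $f$. In the triangular cases with $\Omega$ convex, $P(U)=\{B\}$ holds automatically.
\item Let $U$ be a local minimizer of $f$, and let $B\in P(U)$. Then $B$ is a local minimizer
  of $g$ under any one of the following conditions:
  \begin{enumerate}
  \item every $V$ with $B\in S_V$ is a local minimizer of $f$ and satisfies $B\in P(V)$;
  \item $T$ is regular;
  \item we are in a triangular case and $U$ is strict.
  \end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $U_k\to U$ and $B_k\in P(U_k)$. Since $g(B_k)=f(U_k)\to f(U)$, the sequence $B_k$ is
bounded. Its limit points lie in $S_U$, and hence in $P(U)$ by \eqref{key}. Thus $B_k\to B$,
and $f(U_k)=g(B_k)\ge g(B)=f(U)$ for large $k$. In a triangular case with $\Omega$ convex, the
set $S_U$ is convex, so a local minimizer of the strictly convex function $g$ on $S_U$ is its
unique global minimizer there.

2. Suppose that $X_k\to B$ in $S$ with $g(X_k)<g(B)$. Assume that, along a subsequence, we can
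find $V_k\to V$ with $X_k\in S_{V_k}$, where $V$ is a local minimizer of $f$ and $B\in P(V)$.
Then for large $k$ we reach the contradiction
\[
  g(X_k)\ge f(V_k)\ge f(V)=g(B).
\]
Under (a), such $V_k$ exist by \eqref{union}, since $\cG$ is compact and $\Delta$ is closed.
Under (b), they exist with $V=U$, by Lemma~\ref{lem:perturb} applied to $U^*X_kU$.

It remains to show that (c) implies (b). Let $x_j$ be the spectral projection of $e_j$ onto
the generalized eigenspace of $T$ for $T_{jj}$. Spectral projectors are polynomials in $T$, so
$[x_1\ \cdots\ x_n]$ is unit upper triangular. The $x_j$ with $T_{jj}=\lambda$ form a basis of
the generalized eigenspace for $\lambda$, in which $T-\lambda I$ is strictly upper triangular.

If $\lambda$ had geometric multiplicity greater than one, this strictly triangular matrix would
have a zero on its superdiagonal. That is, there would be successive occurrences $i<j$ of
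$\lambda$ on the diagonal of $T$ with
$(T-\lambda I)x_j\in\operatorname{span}(x_1,\dots,x_{i-1})$. The basis obtained by replacing
$x_i$ with $x_i+tx_j$ would then still triangularize $T$. Orthonormalizing it gives
$V_t\in\cG$, nondiagonal for $t\ne0$, with $V_t\to I$ as $t\to0$ and $B\in S_{UV_t}$. By
\eqref{key}, $f(UV_t)\le g(B)=f(U)$, contrary to strictness.
\end{proof}

\begin{remark}
In the triangular cases with $\Omega$ convex, items~1 and~2(a) give an exact criterion: $B$ is
a local minimizer of $g$ if and only if the conclusion of (E3) holds for \emph{every} Schur
decomposition of $B$. Examples~\ref{ex:twopoints} and~\ref{ex:block} show that the last
sentence of item~1 needs both of its hypotheses. Examples~\ref{ex:complex} and~\ref{ex:real}
show that neither requirement in the definition of regularity can be dropped.
\end{remark}

\section{The real $2\times2$ blocks}\label{sec:two}

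To evaluate $\cT$ in the block case, one must solve \eqref{P} for $A\in\R^{2\times2}$. We use
the classical splitting of a planar linear map into its conformal and anticonformal parts.
Identify $\R^2$ with $\C$, and write $X=[w,z]$ for the map $\xi\mapsto w\xi+z\bar\xi$, so that
\[
  [w,z]=\begin{bmatrix}\Re w+\Re z&\Im z-\Im w\\ \Im z+\Im w&\Re w-\Re z\end{bmatrix}.
\]
For real $c$ we have
\begin{equation}\label{coords}
  \norm X_F^2=2\abs w^2+2\abs z^2,\qquad \tr X=2\Re w,\qquad
  \det(X-cI)=\abs{w-c}^2-\abs z^2 .
\end{equation}
For $u,v\in\C\simeq\R^2$, the matrix $uv^\top$ is the map $\xi\mapsto u\Re(\bar v\xi)$, that is,
$\frac12[u\bar v,uv]$. If $U,V$ are orthogonal with first columns $u,v$, their second columns
are $iu\det U$ and $iv\det V$. Hence
\begin{equation}\label{svd}
  U\diag(\tau_1,\tau_2)V^\top=
  \Bigl[\frac{\tau_1+\varepsilon\tau_2}{2}\,u\bar v,\ \frac{\tau_1-\varepsilon\tau_2}{2}\,uv\Bigr],
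  \qquad \varepsilon=\det(UV^\top).
\end{equation}

Conjugation by a rotation fixes $w$ and rotates $z$ by twice the angle, so it can make
$\Re z=0$. Fix any rotation $G$ such that $\hat A=G^\top AG$ has equal diagonal entries, and
define the nilpotent matrices
\[
  N_+=G\begin{bmatrix}0&\hat A_{12}\\0&0\end{bmatrix}G^\top,\qquad
  N_-=G\begin{bmatrix}0&0\\\hat A_{21}&0\end{bmatrix}G^\top .
\]
For $c\in\{0,1,-1\}$, fix any singular value decomposition
$A-cI=U_c\diag(\sigma_{c,1},\sigma_{c,2})V_c^\top$, and put
\[
  B_c=cI+U_c\diag(\sigma_{c,1},0)V_c^\top .
\]

\subsection{Hurwitz stability}\label{sec:hurwitz}

Considering the sum and the product of the eigenvalues, we see that $X$ is Hurwitz stable
exactly when $\tr X\le0\le\det X$. Lemma~5.5 of \cite{NP} states that one of $A$,
$A-\frac12\tr(A)I$, $B_0$, $N_+$, $N_-$ solves \eqref{P}. The next lemma also says which one.

\begin{lemma}\label{lem:hurwitz}
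Let $A'=A-\frac12\max(\tr A,0)I$. The following matrix solves \eqref{P} for $\Omega=\Omega_H$:
\[
\begin{cases}
  A' & \text{if }\det A'\ge0,\\
  B_0 & \text{if }\det A'<0\text{ and }\tr A<0,\\
  \text{one of $N_\pm$ of largest norm} & \text{if }\det A'<0\text{ and }\tr A\ge0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $X$ be stable. Since $A'$ is the projection of $A$ onto the half-space $\{\tr\le0\}$,
\[
  \norm{A-X}_F^2\ge\norm{A-A'}_F^2+\norm{A'-X}_F^2,
\]
with equality if $A'=A$ or $\tr X=0$. If $\det A'\ge0$, then $A'$ is stable and we are done.
Otherwise, the segment from $A'$ to $X$ contains a singular matrix, so
$\norm{A'-X}_F\ge\sigma_{\min}(A')$. We check that the stated matrix is stable and attains both
bounds.

If $\tr A<0$, then $A'=A$ and $\norm{A-B_0}_F=\sigma_{\min}(A)$. As $\det A<0$, formula
\eqref{svd} applies with $\varepsilon=-1$ and gives
$\tr A=(\sigma_{0,1}-\sigma_{0,2})\Re(u\bar v)$. Hence $\tr B_0=\sigma_{0,1}\Re(u\bar v)<0$,
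and the singular matrix $B_0$ is stable.

If $\tr A\ge0$, then $G^\top A'G$ has zero diagonal, so its singular values are
$\abs{\hat A_{12}}$ and $\abs{\hat A_{21}}$. Deleting an off-diagonal entry of least modulus
leaves a nilpotent matrix at distance $\sigma_{\min}(A')$.
\end{proof}

\subsection{Schur stability}

A matrix $X\in\R^{2\times2}$ is Schur stable exactly when it satisfies the classical conditions
\[
  (\mathrm C_0)\quad\det X\le1,\qquad\qquad(\mathrm C_{\pm1})\quad\det(X\mp I)\ge0 .
\]
Indeed, for nonreal eigenvalues $\lambda,\bar\lambda$, the conditions $(\mathrm C_{\pm1})$
always hold and $\det X=\abs\lambda^2$. For real eigenvalues, $(\mathrm C_{\pm1})$ say that both
lie in one of the intervals $(-\infty,-1]$, $[-1,1]$, $[1,\infty)$, and then $(\mathrm C_0)$
says that both lie in $[-1,1]$.

Let $\cM(x,y)$ be the set of critical points of $(\tau_1-x)^2+(\tau_2-y)^2$ on the hyperbola
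$\tau_1\tau_2=1$. The following is \cite[Lemma~5.9]{NP}.

\begin{lemma}\label{lem:schur}
For $\Omega=\Omega_S$, problem \eqref{P} is solved by one of the following matrices:
\begin{enumerate}
\item $A$;
\item $B_1$, $B_{-1}$, or $U_0\diag(\tau_1,\tau_2)V_0^\top$ with
  $(\tau_1,\tau_2)\in\cM(\sigma_{0,1},\sigma_{0,2})$;
\item $N_+\pm I$, $N_-\pm I$, or $G\begin{bsmallmatrix}0&\tau_1\\\tau_2&0\end{bsmallmatrix}G^\top$
  with $(\tau_1,\tau_2)\in\cM(\hat A_{12},\hat A_{21})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a solution $B=[w,z]$ at which as many as possible of the three conditions are active,
that is, hold with equality. If none is active, then $B$ is interior to $S$, so $B=A$.

\emph{Exactly one condition $(\mathrm C_c)$ is active.} Apply \eqref{svd} to $U_c,V_c$ to write
$A-cI=[\rho\alpha,\eta\beta]$, where $\alpha=u\bar v$, $\beta=uv$, $\rho,\eta\ge0$ and
$\rho+\eta=\sigma_{c,1}$. Rotate $w-c$ and $z$ along shortest arcs into the directions $\alpha$
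and $\beta$. By \eqref{coords}, this keeps $(\mathrm C_c)$ active and does not increase the
distance from $A$. No other condition becomes active on the way, since the first matrix at
which this happened would contradict the choice of $B$. So we may assume
\[
  B-cI=[r\alpha,s\beta]=U_c\diag(\tau_1,\tau_2)V_c^\top,\qquad
  r,s\ge0,\quad \tau_1=r+s,\quad\tau_2=\varepsilon(r-s).
\]
The point $(r,s)\in\R^2$ locally minimizes $(r-\rho)^2+(s-\eta)^2$ subject to $(\mathrm C_c)$
alone.

If $c=\pm1$, then $r=s$, and minimizing along this line gives $r+s=\rho+\eta$. Thus $B=B_c$.
If $c=0$, then $r^2-s^2=1$. Slightly decreasing $r$ or increasing $s$ preserves
$(\mathrm C_0)$, so $\rho\ge r$ and $\eta\le s$. Hence $\det A=\rho^2-\eta^2\ge1$, which forces
$\varepsilon=1$ and $\tau_1\tau_2=1$. Local minimality along this hyperbola gives
$(\tau_1,\tau_2)\in\cM(\sigma_{0,1},\sigma_{0,2})$.

\emph{At least two conditions are active.} Then $B$ has the eigenvalues $(1,1)$, $(-1,-1)$ or
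$(1,-1)$. Conjugating by $G$, assume that $A=\hat A=[a,b]$, so that $\Re b=0$. Replace $z$ by
whichever of $\pm i\abs z$ is nearer to $b$. By \eqref{coords}, the spectrum is unchanged and
the distance does not increase. Now
$B=\begin{bsmallmatrix}x&\tau_1\\\tau_2&x\end{bsmallmatrix}$, where either $x=\pm1$ and
$\tau_1\tau_2=0$, or $x=0$ and $\tau_1\tau_2=1$. All such matrices are stable. Therefore
$(\tau_1,\tau_2)$ is a point nearest to $(\hat A_{12},\hat A_{21})$ on the coordinate axes or on
the hyperbola, respectively, and $B$ appears in item~3.
\end{proof}

\section{Conclusions}

The global equivalence of \eqref{P} and \eqref{Q} needs only Schur's theorem and the inequality
\eqref{key}, and the coordinates \eqref{coords} reduce the real $2\times2$ projections to plane
geometry. The local equivalence stated in \cite{NP} is false without further hypotheses, such as
those of Theorem~\ref{thm:local}. Over $\C$, a strict local minimizer of $f$ always gives a
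locally nearest stable matrix. With real $2\times2$ blocks more care is needed: in
Example~\ref{ex:real}, the function $f$ has a positive local minimum although $A$ is itself
stable.

\begin{thebibliography}{9}

\bibitem{BM} M.~Benko and P.~Mehlitz.
On implicit variables in optimization theory. arXiv:2008.08677, 2020.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}. Cambridge University Press, second edition, 2013.

\bibitem{Kuo} Y.-C. Kuo, H.-C. Cheng, J.-Y. Syu, and S.-F. Shieh.
On the nearest stable $2\times2$ matrix.
\emph{Discrete Contin. Dyn. Syst. Ser. B}, 26(4):2025--2035, 2021.

\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal.
The effect of smooth parametrizations on nonconvex optimization landscapes.
arXiv:2207.03512, 2022.

\bibitem{MNO} A.~Minenkova, E.~Nitch-Griffin, and V.~Olshevsky.
Gohberg--Kaashoek numbers and forward stability of the Schur canonical form.
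arXiv:2110.15334, 2021.

\bibitem{NP} V.~Noferini and F.~Poloni.
Nearest $\Omega$-stable matrix via Riemannian optimization.
\emph{Numer. Math.}, 148(4):817--851, 2021. Statements are numbered as in arXiv:2002.07052.

\bibitem{NP26} V.~Noferini and F.~Poloni.
Matrix nearness problems revisited. arXiv:2610.40313, 2026.

\end{thebibliography}

\end{document}
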